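# Diffusion Models are Minimax Optimal: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Oko, Akiyama and Suzuki (2023) showed that a diffusion model, trained by empirical score matching over sparse ReLU networks, estimates a Besov density at nearly the minimax rate in total variation and in the Wasserstein distance $W_1$. We give a short proof of both results over the same range of Besov parameters. The network approximates the score of an explicit surrogate distribution, at the cost of one $\chi^2$-divergence, so no quantitative regularity estimate for the true score is needed. A piecewise polynomial surrogate gives the rate in total variation, and adding finitely supported surrogates gives the rate in $W_1$. The proof drops the assumption that the density is infinitely smooth near the boundary. It also replaces the polynomial loss in the $W_1$ rate by a power of $\log n$.

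## 1. Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) corrupts the data with Gaussian noise and learns the score $\nabla\log p_t$ of the corrupted distribution. It then samples by running the corruption backward. Oko, Akiyama and Suzuki (2023), hereafter OAS, analyzed this procedure for densities of Besov smoothness $s$ on $[-1,1]^d$ that are bounded above and below and infinitely smooth near the boundary. From $n$ observations they obtained the rate $n^{-s/(2s+d)}$ in total variation (TV), up to logarithms, and the rate $n^{-(s+1-\delta)/(2s+d)}$ in $W_1$ for every $\delta>0$.

The longest part of their proof approximates the ratio $\nabla p_t/p_t$. The numerator and denominator are treated separately, and division magnifies the errors wherever $p_t$ is small. This calls for pointwise bounds on $p_t$ and its derivatives, a separate analysis of the boundary, and two constructions glued together in time. We therefore ask:

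*How much must one know about the true score in order to prove these rates?*

**Proofs through regularity of the score.** Stéphanovitch et al. (2025) give a concise proof of the $W_1$ rate for Hölder perturbations of strongly log-concave densities. It rests on the regularity theory of Stéphanovitch (2025) and uses networks with a one-sided Lipschitz constraint. For Hölder densities on the cube, Fan et al. (2025) avoid the boundary assumption through a long decomposition of the score into smooth and low-dimensional components. Neither setting includes the discontinuous densities allowed by OAS.

**Proofs through a surrogate density.** The closest work is Gao and Jiao (2026). For Hölder densities of order $s>2$, they replace the target by a piecewise polynomial density and bound the integrated difference of the two denoisers by a Kullback–Leibler (KL) divergence. They compute the surrogate's denoiser from truncated Gaussian moments. Our proof starts from the same idea. They use it at small noise levels, and obtain the TV rate by combining it with a second construction, based on local analyticity of the true denoiser, at larger noise levels.

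We show that surrogates alone suffice, at every noise level, for both distances, and on the whole Besov range.

### 1.1 Our contributions

- **(i)** We prove a single approximation theorem (Theorem 3.1). Its estimates use two facts about the true score: it is a conditional expectation, and it governs the decay of relative entropy. There is no lower bound on $p_t$, no boundary analysis, and no gluing of constructions.
- **(ii)** We deduce the TV and $W_1$ theorems of OAS for the same training and sampling procedures (Theorems 5.2 and 5.3). The boundary assumption is removed and both bounds are slightly sharper.
- **(iii)** Their extension to data on a linear subspace follows in a few lines (Theorem 6.1).

Beyond textbook facts, we use Whitney's inequality, Yarotsky's multiplication network, time reversal, and Girsanov's formula. These are stated in Appendix D.1. We do not revisit the side results of OAS on approximation at each fixed time, Monte Carlo evaluation of the loss, or time discretization.

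### 1.2 Other related works

Optimal rates are also known for kernel-type score estimators (Zhang et al., 2024; Dou et al., 2024). Fu and Lee (2025) study neural estimators without a lower bound on the density. Yakovlev and Puchkin (2025) found a gap in the variance bound behind the generalization theorem of OAS, and Stéphanovitch et al. (2025) give a repair. We prove the generalization bound that we need by the usual argument for bounded least squares.

The individual tools are classical. The entropy identity is de Bruijn's (Stam, 1959; Lyu, 2009), and the adaptive partitions go back to Birman and Solomyak (1967). Moment matching for Gaussian mixtures follows Ghosal and van der Vaart (2001), with the $\chi^2$ estimate of Wu and Yang (2020). Mu et al. (2026) also use local moments for score approximation, through pointwise expansions. Switching networks in time, and weighting each error by the distance that a path can still travel, are ideas of OAS; see also Azangulov et al. (2024). We implement the weighting by one maximal coupling.

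## 2. Preliminaries

Write $\Omega=[-1,1]^d$, and let $Z$ be a standard Gaussian vector with density $\gamma$. Throughout, $n$ is sufficiently large. Implicit constants depend only on fixed parameters, never on $n$ or on the particular density $p_0$.

**Diffusion modeling.** The forward process is $dX_t=-\beta_tX_t\,dt+\sqrt{2\beta_t}\,dB_t$ with $X_0\sim p_0$. At each time, $X_t=m_tX_0+\sigma_tZ$ with $Z$ independent of $X_0$, where
$$m_t=e^{-\int_0^t\beta},\qquad \sigma_t^2=1-m_t^2\asymp t\wedge1 .$$
Put $v_t=\sigma_t/m_t$. The density of $X_t$ is $p_t$. If the process starts from another law $\mu$, its density is $\mu_t$. We fix times with $n^{-O(1)}\le\underline T<1<\overline T=O(\log n)$, so that
$$\int_{\underline T}^{\overline T}\sigma_t^{-2}\,dt\lesssim\log n. \tag{1}$$
Given an estimated score $\hat\phi$, the sampler solves
$$d\hat Y_\tau=\beta_{\overline T-\tau}\big(\hat Y_\tau+2\hat\phi(\hat Y_\tau,\overline T-\tau)\big)d\tau+\sqrt{2\beta_{\overline T-\tau}}\,dB_\tau,\qquad \hat Y_0\sim\gamma. \tag{2}$$
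As in OAS, it returns $\hat Y_{\overline T-\underline T}$, reset to $0$ if its sup norm is at least $2$. Let $\hat p$ be the law of this output given the data.

**Score matching.** For an interval $I\subset[\underline T,\overline T]$, the loss and the risk of $\phi$ are
$$\ell_\phi(x)=\int_I\mathbb E\Big\|\phi(m_tx+\sigma_tZ,t)+\frac Z{\sigma_t}\Big\|^2dt,\qquad R_I(\phi)=\int_I\|\phi(\cdot,t)-\nabla\log p_t\|_{L^2(p_t)}^2\,dt .$$
Differentiating the Gaussian kernel gives
$$\nabla\log p_t(X_t)=-\mathbb E[Z\mid X_t]/\sigma_t. \tag{3}$$
By orthogonality, $\mathbb E\,\ell_\phi(X_0)-R_I(\phi)$ does not depend on $\phi$ (Vincent, 2011). Given i.i.d. data $x_1,\dots,x_n\sim p_0$, *training on $I$ over a class* means choosing a measurable minimizer of $\frac1n\sum_i\ell_\phi(x_i)$ in that class.

**Class of neural networks.** Let $\mathcal S(L,W,S,B)$ consist of the ReLU networks $\phi:\mathbb R^{d+1}\to\mathbb R^d$ with $L$ affine layers, hidden width $W\ge d+1$, and at most $S$ nonzero parameters, each bounded by $B\ge1$. As in OAS, we also require
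$$\|\phi(x,t)\|_\infty\le3\sqrt{\log n}/\sigma_t\qquad(x\in\mathbb R^d,\ t\in[\underline T,\overline T]). \tag{4}$$
Any larger constant may replace $3$. The parameter set is compact, so minimizers exist. For $1\le N\le n^{O(1)}$ and a sufficiently large constant $C_1$, let $\mathcal S_N$ be the class with
$$L=\lceil C_1\log^2n\rceil,\qquad W=S=\lceil C_1N\log^3n\rceil,\qquad B=n^{C_1}.$$

**Besov spaces.** Let $r=\lfloor s\rfloor+1$ and $w_{r,p}(f,t)=\sup_{\|h\|\le t}\|\Delta_h^rf\|_{L^p(\Omega)}$. The $r$-th difference $\Delta_h^rf$ is taken to be zero where it involves a point outside $\Omega$. The Besov norm is
$$\|f\|_{B^s_{p,q}}=\|f\|_{L^p(\Omega)}+\|t^{-s}w_{r,p}(f,t)\|_{L^q((0,\infty),\,dt/t)}.$$

### 2.1 Assumptions

Fix $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$.

**Assumption 2.1.** The density $p_0$ vanishes outside $\Omega$. On $\Omega$ it satisfies $C_f^{-1}\le p_0\le C_f$ and $\|p_0\|_{B^s_{p,q}}\le C_B$.

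**Assumption 2.2.** We have $0<\underline\beta\le\beta_t\le\overline\beta$, and $|\beta_t^{(k)}|\le1$ for every $k\ge1$.

These are the first two assumptions of OAS. Their third, on smoothness near the boundary, is not needed. Assumption 2.2 is in force throughout.

## 3. Approximation of the true score

Call a signed measure on $[-1,1]$ *elementary* if it is a point mass $\delta_c$ or has the form $y^k\mathbf 1_{[c,c']}(y)\,dy$ with an integer $0\le k<r$. Call a probability measure on $\Omega$ *$N$-simple* if it is a linear combination of $O(N)$ tensor products of elementary measures, with coefficients bounded by $n^{O(1)}$.

**Theorem 3.1.** *Let $p_0$ be any probability measure on $\Omega$, and let $\mu$ be $N$-simple. There is $\psi\in\mathcal S_N$ such that, for every $[a,b]\subset[\underline T,\overline T]$,*
$$R_{[a,b]}(\psi)\lesssim\chi^2(p_a\|\mu_a)+n^{-1}.$$

The proofs for this section are in Appendix A.

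### 3.1 Proof overview

**Replacing the true score.** De Bruijn's identity reads
$$\int_a^b\beta_t\|\nabla\log p_t-\nabla\log\mu_t\|^2_{L^2(p_t)}\,dt=\mathrm{KL}(p_a\|\mu_a)-\mathrm{KL}(p_b\|\mu_b). \tag{5}$$
It therefore suffices to approximate the score of $\mu_t$. Both $\mu_t$ and $\nabla\mu_t$ have closed forms, which a network can evaluate to any inverse polynomial accuracy. A polynomially small denominator then does no harm.

Let $\Pi_t$ be the projection onto the box $[-\kappa_t,\kappa_t]^d$, where $\kappa_t=2\sqrt{\log n}/\sigma_t$. Put
$$E_t=\{x:\ \|x\|_\infty\le n,\ \mu_t(x)\ge n^{-d-4}\}.$$

**Lemma 3.2.** *If $\mu$ is $N$-simple, some $\psi\in\mathcal S_N$ satisfies $\|\psi(x,t)-\Pi_t\nabla\log\mu_t(x)\|\le1/n$ for all $t\in[\underline T,\overline T]$ and $x\in E_t$.*

We apply Theorem 3.1 to two kinds of surrogate.

**A surrogate from the smoothness of the density.** The first is a positive piecewise polynomial. By data processing, its $\chi^2$ bound persists at all later times.

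**Lemma 3.3.** *Under Assumption 2.1, for every $1\le N\le n$ there is an $N$-simple $\mu$ with*
$$\chi^2(p_0\|\mu)\lesssim N^{-2s/d},\qquad \mathrm{TV}(\mu,\mu_t)\lesssim N\sqrt t\quad(0<t\le1).$$

**A surrogate from the noise.** The second has finite support and is needed only for $W_1$.

**Lemma 3.4.** *Let $p_0$ be any probability measure on $\Omega$, let $a\in[\underline T,\overline T]$, and put $N=(a\wedge1)^{-d/2}\log^dn$. There is an $N$-simple $\mu$ with $\chi^2(p_a\|\mu_a)\lesssim1/n$.*

## 4. Generalization of the score network

**Theorem 4.1.** *Let $p_0$ be any probability measure on $\Omega$. If $\hat\phi$ is trained on $I$ over $\mathcal S=\mathcal S(L,W,S,B)$, then*
$$\mathbb E R_I(\hat\phi)\le3\inf_{\psi\in\mathcal S}R_I(\psi)+O\Big(\frac{SL\log(LWBn)\log^2n}{n}\Big).$$

The proof, in Appendix B, compares the loss of $\hat\phi$ with that of a fixed network. Both are bounded because of (4), so the loss of the true score never has to be estimated.

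Together, Theorems 3.1 and 4.1 show that training on $[a,b]$ over $\mathcal S_N$ gives, for every $N$-simple $\mu$,
$$\mathbb ER_{[a,b]}(\hat\phi)\lesssim\chi^2(p_a\|\mu_a)+\frac{N\log^8n}{n}. \tag{6}$$
Under Assumption 2.1, set
$$N_*=\Big(\frac n{\log^8n}\Big)^{\frac d{2s+d}},\qquad\varepsilon_n=\Big(\frac{\log^8n}{n}\Big)^{\frac s{2s+d}}.$$
Then $N_*^{-2s/d}=N_*\log^8n/n=\varepsilon_n^2$. By Lemma 3.3, training over $\mathcal S_{N_*}$ on any interval $I$ gives
$$\mathbb ER_I(\hat\phi)\lesssim\varepsilon_n^2. \tag{7}$$

## 5. Estimation error analysis

One coupling, constructed in Appendix C.1, converts score error into both distances.

**Lemma 5.1.** *Let $p_0$ be any probability measure on $\Omega$, and let $\underline T=t_0<\dots<t_J=\overline T$ with $J\le n$. On each $[t_{i-1},t_i]$, let $\hat\phi$ be a network satisfying (4), with risk $R_i$ on that interval. Then*
$$\mathrm{TV}(p_0,\hat p)\lesssim\mathrm{TV}(p_0,p_{\underline T})+e^{-\underline\beta\overline T}+\sum_{i=1}^J\sqrt{R_i}, \tag{8}$$
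$$W_1(p_0,\hat p)\lesssim\sqrt{\underline T\log n}+\frac1n+e^{-\underline\beta\overline T}+\sum_{i=1}^J\sqrt{(t_i\wedge1)R_i\log n}. \tag{9}$$

### 5.1 Estimation rates in TV

**Theorem 5.2.** *Suppose Assumption 2.1 holds, $\underline T\le n^{-2}$, and $\overline T\ge\frac{s\log n}{\underline\beta(2s+d)}$. Train one network on $[\underline T,\overline T]$ over $\mathcal S_{N_*}$. Then*
$$\mathbb E\,\mathrm{TV}(p_0,\hat p)\lesssim n^{-\frac s{2s+d}}(\log n)^{\frac{8s}{2s+d}}.$$

*Proof.* Take $\mu$ from Lemma 3.3 with $N=N_*$. By data processing,
$$\mathrm{TV}(p_0,p_{\underline T})\le2\,\mathrm{TV}(p_0,\mu)+\mathrm{TV}(\mu,\mu_{\underline T})\lesssim\varepsilon_n+N_*/n\lesssim\varepsilon_n .$$
Now apply (8) with $J=1$, followed by Jensen's inequality and (7). ∎

The exponent $8s/(2s+d)$ is smaller than the exponent $(5d+8s)/(2d)$ stated in Theorem 5.1 of OAS.

One may also keep their larger class, which has $L\asymp\log^4n$, $W\asymp N\log^6n$, $S\asymp N\log^8n$ and $\log B\asymp\log^4n$, with $N=n^{d/(2s+d)}$. It contains our approximating network after padding. The same proof then gives $n^{-s/(2s+d)}\log^9n$, the bound derived in their appendix.

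### 5.2 Estimation rates in $W_1$

Following OAS, we train a separate network on each interval of a geometric grid. Let $t_0=\underline T$ and $t_1=n^{-2/(2s+d)}$. Then let $t_i=\min\{2t_{i-1},\overline T\}$ until $t_J=\overline T$, so that $J=O(\log n)$. On $[t_{i-1},t_i]$, train over $\mathcal S_{N_i}$, where
$$N_1=N_*,\qquad N_i=(t_{i-1}\wedge1)^{-d/2}\log^dn\quad(i\ge2).$$

**Theorem 5.3.** *Suppose Assumption 2.1 holds, $\underline T\le n^{-\frac{2(s+1)}{2s+d}}$, and $\overline T\ge\frac{(s+1)\log n}{\underline\beta(2s+d)}$. Then*
$$\mathbb E\,W_1(p_0,\hat p)\lesssim\max\big\{n^{-\frac{s+1}{2s+d}},\,n^{-\frac12}\big\}(\log n)^{\frac{d+11}2}.$$
*In particular, for $d\ge2$ the error is $O(n^{-(s+1-\delta)/(2s+d)})$ for every $\delta>0$.*

*Proof.* We take expectations in (9). Its first three terms are within the claimed bound. By (7), the summand $i=1$ contributes
$$O\big(\varepsilon_n\sqrt{t_1\log n}\big)\lesssim n^{-\frac{s+1}{2s+d}}\log^{9/2}n.$$
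For $i\ge2$, Lemma 3.4 and (6) give $\mathbb ER_i\lesssim N_i\log^8n/n$. Since $t_i\le2t_{i-1}$, the $i$-th summand contributes
$$O\big(n^{-1/2}(t_i\wedge1)^{\frac{2-d}4}(\log n)^{\frac{d+9}2}\big).$$
If $d\ge2$, then $n^{-1/2}(t_i\wedge1)^{(2-d)/4}\le n^{-1/2}t_1^{(2-d)/4}=n^{-(s+1)/(2s+d)}$. If $d=1$, the same quantity is at most $n^{-1/2}$. There are $O(\log n)$ summands. ∎

Both theorems are optimal up to logarithms. The lower bounds are classical (Tsybakov, 2009; Niles-Weed and Berthet, 2022), and Appendix C.2 recalls the proof.

**Proposition 5.4.** *Suppose $C_f>2^d$ and $C_B>\|2^{-d}\|_{L^p(\Omega)}$. Over the densities in Assumption 2.1, every estimator has worst-case expected error $\gtrsim n^{-s/(2s+d)}$ in TV and $\gtrsim\max\{n^{-(s+1)/(2s+d)},n^{-1/2}\}$ in $W_1$.*

In particular, when $d=1$ no estimator attains $n^{-(s+1-\delta)/(2s+1)}$ with $\delta<1/2$. The $W_1$ theorem of OAS must therefore be read with $d\ge2$, as in the lower bound that they quote.

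## 6. Error analysis with intrinsic dimensionality

Let $A\in\mathbb R^{d\times d'}$ be an unknown matrix with orthonormal columns. Let $p_0$ be the law of $AX'$, where the density $p_0'$ of $X'$ satisfies Assumption 2.1 in dimension $d'$. If the support of $p_0$ is allowed to leave $\Omega$, raise the reset threshold of the sampler from $2$ to $2\sqrt d$.

**Theorem 6.1.** *Theorem 5.3 holds for this $p_0$, with $d'$ in place of $d$ in the time parameters, the sizes $N_i$, and the bound.*

*Proof.* Complete $A$ to an orthogonal matrix $H$. If $\mu'$ is $N$-simple in dimension $d'$ and $\mu$ is its image under $A$, then
$$\mu_t(x)=(\mu'\otimes\delta_0)_t(H^\top x),$$
and $\mu'\otimes\delta_0$ is $N$-simple in dimension $d$. Lemma 3.2 thus holds for $\mu$: apply $H^\top$ to the input, and apply $H$ to the gradient before dividing and clipping. The same product formula for $p_t$ gives $\chi^2(p_t\|\mu_t)=\chi^2(p'_t\|\mu'_t)$.

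The remaining steps in the proofs of (6) and (9) need only that the supports are bounded and stay at distance at least $1$ from the reset region. We may therefore apply Lemmas 3.3 and 3.4 to $p_0'$ and repeat the proof of Theorem 5.3. ∎

## 7. Conclusion

The upper bounds all come from (6). Up to logarithms, score matching pays the $\chi^2$-divergence to the best $N$-simple distribution, plus $N/n$. The smoothness of the data enters only through Lemma 3.3, which involves neither scores nor networks. To treat another class of densities on the cube, it is enough to replace that lemma.

## A. Approximation of the score function

### A.1 Proof of Theorem 3.1

We first check (5). Both $p_t$ and $\mu_t$ solve $\partial_tu=\beta_t\nabla\cdot\big(u\,(x+\nabla\log u)\big)$. With $h=p_t/\mu_t$, integration by parts gives
$$\frac d{dt}\mathrm{KL}(p_t\|\mu_t)=\int\log h\;\partial_tp_t-\int h\,\partial_t\mu_t=-\beta_t\int p_t\|\nabla\log h\|^2 .$$
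These steps are justified because the initial laws have compact support. Locally uniformly in $t>0$, each integrand is $p_t$ times a function of polynomial growth, and $p_t$ has Gaussian tails.

Take $\psi$ from Lemma 3.2 and write $D=\chi^2(p_a\|\mu_a)$. Since $\Pi_t$ is $1$-Lipschitz, pointwise
$$\|\psi-\nabla\log p_t\|\le\|\psi-\Pi_t\nabla\log\mu_t\|+\|\nabla\log\mu_t-\nabla\log p_t\|+\|\Pi_t\nabla\log p_t-\nabla\log p_t\| .$$
We bound the three terms in $L^2(p_t)$ for $t\in[a,b]$.

*First term.* We have $\mu_t(E_t^c)\le(2n)^dn^{-d-4}+\mathbb P(\|Z\|_\infty>n-1)\lesssim n^{-4}$. Cauchy–Schwarz and data processing give
$$p_t(E_t^c)\le\sqrt{(1+D)\,\mu_t(E_t^c)}\lesssim(1+D)n^{-2}.$$
The term is at most $1/n$ on $E_t$ and is $O(\sqrt{\log n}/\sigma_t)$ everywhere. Its squared norm is thus $O\big((1+D)n^{-2}\sigma_t^{-2}\log n\big)$.

*Second term.* By (5) and $\mathrm{KL}\le\chi^2$, its squared norm has time integral at most $D/\underline\beta$.

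*Third term.* The squared distance to a box is convex. By (3) and Jensen's inequality, the squared norm is at most
$$d\,\sigma_t^{-2}\,\mathbb E\big(|Z_1|-2\sqrt{\log n}\big)_+^2\le d\,\sigma_t^{-2}n^{-2}.$$

Integrating with (1) gives $R_{[a,b]}(\psi)\lesssim D+(1+D)n^{-2}\log^2n\lesssim D+1/n$. ∎

### A.2 Proof of Lemma 3.2

Call a function, which may depend on $n$, *cheap* on a domain if it has the following two properties.

- It is bounded there by $n^{O(1)}$.
- For each fixed $A>0$, it is uniformly within $n^{-A}$ of a ReLU network of depth $O(\log^2n)$ with $O(\log^3n)$ nonzero parameters, each bounded by $n^{O(1)}$.

Let $\varphi$ and $G$ be the standard Gaussian density and distribution function on $\mathbb R$. Appendix D.2 shows that $m_t^{\pm1}$, $\sigma_t^{\pm1}$, $\varphi$ and $G$ are cheap. It also shows that sums, products and Lipschitz compositions preserve cheapness.

Work on $[-n,n]^d\times[\underline T,\overline T]$. In one coordinate, write $z_c=(x-m_tc)/\sigma_t$. The forward process sends $\delta_c$ and $y^k\mathbf 1_{[c,c']}(y)\,dy$ to
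$$\sigma_t^{-1}\varphi(z_c)\qquad\text{and}\qquad m_t^{-k-1}\int_{z_{c'}}^{z_c}(x-\sigma_tz)^k\varphi(z)\,dz .$$
By integration by parts, $z^j\varphi(z)$ has a primitive of the form $\text{constant}\cdot G(z)+\text{polynomial}(z)\cdot\varphi(z)$. Hence both expressions, and their $x$-derivatives, are fixed polynomials in
$$x,\quad c,\quad c',\quad m_t^{\pm1},\quad\sigma_t^{\pm1},\quad\varphi(z_c),\quad\varphi(z_{c'}),\quad G(z_c),\quad G(z_{c'}).$$
They are therefore cheap, uniformly in $c$ and $c'$.

The forward process acts on each coordinate separately. So $\mu_t$ and each $\partial_i\mu_t$ are linear combinations of $O(N)$ cheap functions, with coefficients bounded by $n^{O(1)}$. Placing these networks in parallel approximates them to any accuracy $n^{-A}$, with depth $O(\log^2n)$ and $O(N\log^3n)$ parameters.

Next form $\partial_i\mu_t/\max\{\mu_t,n^{-d-4}\}$. On the relevant range this is a cheap, $n^{O(1)}$-Lipschitz function of $(\mu_t,\partial_i\mu_t)$, and on $E_t$ it equals $\partial_i\log\mu_t$. Finally, clip each coordinate exactly to $[-\tilde\kappa(t),\tilde\kappa(t)]$, where the network $\tilde\kappa$ is within $n^{-A}$ of $\kappa_t$. Since $\tilde\kappa$ depends only on $t$, this enforces (4) for every $x\in\mathbb R^d$.

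For $A$ large enough, the error on $E_t$ is at most $1/n$. After padding, the network belongs to $\mathcal S_N$. ∎

### A.3 Proof of Lemma 3.3

Here "polynomial" means one of degree less than $r$ in each variable. Let $\mathcal D_j$ be the partition of $\Omega$ into $2^{jd}$ equal cubes. For a cube $Q$, let $\pi_Q$ be the $L^2(Q)$ projection of $p_0$ onto polynomials, and put $e(Q)=\|p_0-\pi_Q\|_{L^2(Q)}$.

*Step 1: local errors.* The modulus of smoothness is monotone, so the Besov bound implies $w_{r,p}(p_0,t)\lesssim t^s$. Whitney's inequality then gives piecewise polynomials $f_j$ on $\mathcal D_j$ with $\|p_0-f_j\|_p\lesssim2^{-js}$. If $p>2$, the same bound holds in $L^2$, so we may assume $p\le2$. Put
$$\theta=s-d\Big(\frac1p-\frac12\Big)>0,\qquad[g]_j=\Big(\sum_{Q\in\mathcal D_j}\|g\|_{L^2(Q)}^p\Big)^{1/p}.$$
Since $p\le2$, the quantity $[g]_j$ is nondecreasing in $j$. For $i\ge j$, equivalence of quasi-norms on polynomials and scaling give
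$$[f_{i+1}-f_i]_j\le[f_{i+1}-f_i]_{i+1}\lesssim2^{id(1/p-1/2)}\|f_{i+1}-f_i\|_p\lesssim2^{-i\theta}.$$
The case $j=0$ shows that $f_i\to p_0$ in $L^2$. As $[\,\cdot\,]_j^{p\wedge1}$ is subadditive, summing over $i\ge j$ yields
$$\sum_{Q\in\mathcal D_j}e(Q)^p\le[p_0-f_j]_j^p\lesssim2^{-j\theta p}. \tag{10}$$

*Step 2: the partition.* Let $\eta=N^{-s/d-1/2}$, so that $\eta^{-p}=N^{1+\theta p/d}$. Starting from $\Omega$, split a cube into its $2^d$ children whenever $e(Q)>\eta$. By (10), the number of splits is at most a constant times
$$\sum_{j\ge0}\min\{2^{jd},\ N^{1+\theta p/d}\,2^{-j\theta p}\}\lesssim N,$$
as one sees by cutting the sum at $2^{jd}=N$. The final partition thus has $O(N)$ cubes and satisfies
$$\sum_Qe(Q)^2\lesssim N\eta^2=N^{-2s/d}.$$
Any cube that was split has $C_f^2|Q|\ge e(Q)^2>\eta^2$. Hence all side lengths are at least $n^{-O(1)}$.

*Step 3: positivity.* Let $Q$ be a final cube of side $h$, and put $\rho=C_f^{-1}$. Since $\|\pi_Q\|_{L^2(Q)}\le C_f|Q|^{1/2}$, equivalence of norms gives $|\pi_Q|\lesssim1$ and $\|\nabla\pi_Q\|\lesssim1/h$ on $Q$.

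If $\pi_Q\ge\rho/2$ throughout $Q$, set $g=\pi_Q$ there. Otherwise, the gradient bound shows that $\pi_Q\le3\rho/4$ on a fixed fraction of $Q$. Since $p_0\ge\rho$, this forces $e(Q)^2\gtrsim|Q|$, and we set $g=\rho$ on $Q$. In both cases $\|p_0-g\|_{L^2(Q)}\lesssim e(Q)$.

Thus $g\asymp1$ on $\Omega$ and $|\int g-1|\lesssim\|p_0-g\|_2\lesssim N^{-s/d}$. The density $\mu=g/\int g$ satisfies
$$\chi^2(p_0\|\mu)\lesssim\|p_0-\mu\|_2^2\lesssim N^{-2s/d}.$$
Each polynomial piece is bounded on a cube of side at least $n^{-O(1)}$, so its monomial coefficients are at most $n^{O(1)}$. Hence $\mu$ is $N$-simple.

*Step 4: small times.* For a smooth function $f$ supported in $[-2,2]^d$ and $0<m\le1$, differentiation along translations and dilations gives
$$\|f(\cdot-z)-f\|_1\le\|z\|\,\|\nabla f\|_1,\qquad\|m^{-d}f(\cdot/m)-f\|_1\lesssim\log(1/m)\,\big(\|f\|_1+\|\nabla f\|_1\big).$$
By mollification, both bounds extend to functions of bounded variation supported in $\Omega$. By Step 3, each piece $\mu\mathbf 1_Q$ has variation $O(h^{d-1})=O(1)$, including its jumps. So $\mu$ has variation $O(N)$.

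Let $X\sim\mu$. Compare $X$ with $m_tX$, and then, conditionally on $Z$, compare $m_tX$ with $m_t(X+v_tZ)$. For $t\le1$ this gives
$$\mathrm{TV}(\mu,\mu_t)\lesssim N\big(\log(1/m_t)+v_t\big)\lesssim N\sqrt t.\qquad∎$$

### A.4 Proof of Lemma 3.4

Partition $\Omega$ into $O((a\wedge1)^{-d/2})$ cubes of diameter at most $v_a$, and let $k=\lceil\log_2n\rceil$. For each cube $Q$ of positive mass, let $\nu$ be $p_0$ conditioned on $Q$. Apply Carathéodory's theorem to the vector of monomials of total degree at most $k$. It gives a probability measure $\nu'$ on $\overline Q$ with at most $\binom{k+d}d=O(\log^dn)$ atoms and the same moments as $\nu$ up to degree $k$.

Let $\mu$ be the mixture of the measures $\nu'$ with weights $p_0(Q)$. It is $N$-simple. By joint convexity of $\chi^2$, it suffices to prove $\chi^2(\nu_a\|\nu'_a)\lesssim1/n$ for each cube.

Center $\nu$ and $\nu'$ at their common mean and rescale by $1/v_a$, keeping the same names. They now have mean zero and are supported in the unit ball. By affine invariance, the divergence to be bounded is $\chi^2(\nu*\gamma\|\nu'*\gamma)$. Jensen's inequality gives
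$$\nu'*\gamma(x)=\gamma(x)\int e^{x\cdot y-\|y\|^2/2}\,d\nu'(y)\ge e^{-1/2}\gamma(x).$$
Put $\Delta=\nu-\nu'$. Since $\int\gamma(x-y)\gamma(x-z)\gamma(x)^{-1}dx=e^{y\cdot z}$, we obtain
$$\chi^2(\nu*\gamma\|\nu'*\gamma)\le\sqrt e\iint e^{y\cdot z}\,d\Delta(y)\,d\Delta(z)\le4\sqrt e\sum_{j>k}\frac1{j!}\lesssim2^{-k}\le\frac1n .$$
In the middle step, the terms $(y\cdot z)^j/j!$ with $j\le k$ integrate to zero because the moments agree. ∎

## B. Generalization of the score network

We prove Theorem 4.1, writing $R=R_I$.

*Size and variance of the loss.* By (1) and (4), there is $K\asymp\log^2n$ such that $0\le\ell_\phi\le K$ for all $\phi\in\mathcal S$. Put $\|f\|_x^2=\int_I\mathbb E\|f(m_tx+\sigma_tZ,t)\|^2dt$. The triangle inequality gives $|\sqrt{\ell_\phi(x)}-\sqrt{\ell_\psi(x)}|\le\|\phi-\psi\|_x$, and hence
$$|\ell_\phi(x)-\ell_\psi(x)|\le2\sqrt K\,\|\phi-\psi\|_x. \tag{11}$$
Fix $\psi\in\mathcal S$ and let $f_\phi=\ell_\phi-\ell_\psi$. Under $p_0$,
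$$|f_\phi|\le K,\qquad\mathbb Ef_\phi=R(\phi)-R(\psi),\qquad\mathbb Ef_\phi^2\le8K\big(R(\phi)+R(\psi)\big). \tag{12}$$

*Covering number.* Let $\Lambda=B(W+1)$. Suppose the parameters of $\phi,\phi'\in\mathcal S$ differ entrywise by at most $\epsilon$. Induction over the layers gives
$$\|\phi(z)-\phi'(z)\|_\infty\le\epsilon L\Lambda^L(1\vee\|z\|_\infty).$$
Thus $\|\phi-\phi'\|_x\lesssim\epsilon L\Lambda^L\overline T^{3/2}$ for $x\in\Omega$. With $\epsilon=(n^2L\Lambda^L)^{-1}$, inequality (11) gives $|\ell_\phi-\ell_{\phi'}|\le1/n$ on $\Omega$.

Choose the positions of the nonzero parameters, and an interval of length $\epsilon$ for each. This covers $\mathcal S$ by at most $\big(3BLW(W+1)/\epsilon\big)^S$ boxes. Keep one member of $\mathcal S$ from each box that meets it. The resulting set $\mathcal N$ satisfies $\log|\mathcal N|\lesssim SL\log(LWBn)$.

*Concentration.* Let $\lambda=1/(16K)$ and
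$$V_\phi=\tfrac12R(\phi)-\tfrac32R(\psi)-\frac1n\sum_{i=1}^nf_\phi(x_i).$$
Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, (12) gives
$$\mathbb Ee^{-\lambda f_\phi}\le\exp\big(-\lambda\big[\tfrac12R(\phi)-\tfrac32R(\psi)\big]\big).$$
By independence, $\mathbb Ee^{n\lambda V_\phi}\le1$. Jensen's inequality then gives $\mathbb E\max_{\phi\in\mathcal N}V_\phi\le16K\log|\mathcal N|/n$.

The minimizer satisfies $\sum_if_{\hat\phi}(x_i)\le0$. Replacing it by its representative in $\mathcal N$ changes both its risk and its empirical loss by at most $1/n$. Therefore
$$\tfrac12R(\hat\phi)-\tfrac32R(\psi)\le V_{\hat\phi}\le\max_{\phi\in\mathcal N}V_\phi+\frac3{2n}.$$
Take expectations, and then the infimum over $\psi$. ∎

## C. Estimation error analysis

### C.1 Proof of Lemma 5.1

Let $P_i$ and $\hat P_i$ be the transition kernels of the true and learned backward processes from forward time $t_i$ to $t_{i-1}$. Both drifts are Lipschitz in space. For the true drift, this follows by differentiating (3):
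$$\nabla^2\log p_t(x)=m_t^2\sigma_t^{-4}\,\mathrm{Cov}(X_0\mid X_t=x)-\sigma_t^{-2}I_d .$$
Girsanov's formula, followed by the inequalities of Pinsker and Jensen, gives
$$\int\mathrm{TV}\big(P_i(x,\cdot),\hat P_i(x,\cdot)\big)\,p_{t_i}(x)\,dx\le\sqrt{\overline\beta R_i/2}. \tag{13}$$
By convexity and the formula for the KL divergence of two Gaussians, $\mathrm{KL}(p_{\overline T}\|\gamma)\le-\frac d2\log(1-m_{\overline T}^2)$. Hence $\mathrm{TV}(p_{\overline T},\gamma)\lesssim e^{-\underline\beta\overline T}$.

*The coupling.* Couple $U_J\sim p_{\overline T}$ and $\hat U_J\sim\gamma$ maximally. For $i=J,\dots,1$, draw $(U_{i-1},\hat U_{i-1})$ from a maximal coupling of $P_i(U_i,\cdot)$ and $\hat P_i(\hat U_i,\cdot)$. Each chain has the correct law. We may thus extend them to full processes, with $U_i=X_{t_i}$ and $\hat U_i=\hat Y_{\overline T-t_i}$.

Partition the probability space according to the first disagreement:

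- $F_{J+1}$ is the event $U_J\ne\hat U_J$;
- $F_i$, for $1\le i\le J$, is the event that the chains agree at indices $J,\dots,i$ and differ at $i-1$;
- $F_0$ is the event that they always agree.

By the bounds above,
$$\mathbb P(F_{J+1})\lesssim e^{-\underline\beta\overline T},\qquad\mathbb P(F_i)\lesssim\sqrt{R_i}\quad(1\le i\le J). \tag{14}$$
The law of $\hat U_0$ is within $\mathbb P(F_0^c)$ of $p_{\underline T}$ in TV. The reset map leaves $p_0$ unchanged, so it cannot increase the TV distance to $p_0$. This proves (8).

*The cost of a disagreement.* Let $0\le i\le J$ with $t_i\le1$. Solving the linear parts of the forward equation and of (2) gives
$$\frac{U_i}{m_{t_i}}=X_0+\xi_i,\qquad\frac{\hat U_0}{m_{t_0}}=\frac{\hat U_i}{m_{t_i}}+\int_{t_0}^{t_i}\frac{2\beta_t}{m_t}\,\hat\phi(\hat Y_{\overline T-t},t)\,dt+\hat\xi_i .$$
Here $\xi_i$ and $\hat\xi_i$ are centered Gaussian vectors with covariance at most $v_{t_i}^2I_d$, and $v_{t_i}^2\lesssim t_i$. By (4), the integral is $O(\sqrt{t_i\log n})$. By a union bound, outside an event of probability $1/n$, the same bound holds for $\xi_i$ and $\hat\xi_i$ for all such $i$.

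On $F_i$ we have $U_i=\hat U_i$. Since also $1-m_{t_0}\lesssim t_0$, it follows that on $F_i$, outside the exceptional event,
$$\|\hat U_0-X_0\|\lesssim\sqrt{t_i\log n}.$$
Resetting increases this distance by a factor of at most $\sqrt d$, because it occurs only when the distance is at least $1$.

In all remaining cases, the output is within $3\sqrt d$ of $X_0$. These cases are the exceptional event, $F_{J+1}$, and the events $F_i$ with $t_i>1$. Summing over the partition, using (14) and $\mathbb P(F_0)\le1$, proves (9). ∎

### C.2 Proof of Proposition 5.4

We use Assouad's argument. Tile $\Omega$ by cubes of side $h=1/\lceil n^{1/(2s+d)}\rceil$. Fix a nonzero smooth function $\zeta$ with integral zero, supported in $(0,1)^d$. Let $\zeta_j=\zeta((\cdot-y_j)/h)$, where $y_j$ is the lower corner of the $j$-th cube. For signs $\omega=(\omega_j)$, put
$$p^\omega=2^{-d}+ch^s\sum_j\omega_j\zeta_j .$$
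We have $w_{r,p}(p^\omega,t)\lesssim ch^s\min\{1,(t/h)^r\}$. For a small constant $c$, every $p^\omega$ therefore satisfies Assumption 2.1.

Any signed sum of the $\zeta_j$ is $O(1)$ and $O(1/h)$-Lipschitz. So, for any estimator $\tilde p$,
$$\min\big\{\mathrm{TV}(\tilde p,p^\omega),\ h^{-1}W_1(\tilde p,p^\omega)\big\}\gtrsim\sum_j\Big|\int\zeta_j\,d(\tilde p-p^\omega)\Big| .$$
Flipping $\omega_j$ changes $\int\zeta_jp^\omega$ by an amount of order $h^{s+d}$. The two laws of the sample have KL divergence $O(nh^{2s+d})=O(1)$. By Le Cam's two-point bound, each summand has expectation $\gtrsim h^{s+d}$ on average over $\omega$. Summing over $j$ gives the bounds $h^s$ for TV and $h^{s+1}$ for $W_1$.

Finally, apply the two-point bound to the densities $2^{-d}(1\pm n^{-1/2}x^{(1)})$, where $x^{(1)}$ is the first coordinate. Their means differ by an amount of order $n^{-1/2}$, and $W_1$ dominates the distance between means. This gives the remaining bound. ∎

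## D. Auxiliary lemmas

### D.1 Existing results

**Whitney's inequality** (DeVore and Popov, 1988). Let $0<p\le\infty$, $r\ge1$ and $f\in L^p(\Omega)$. For each $j\ge0$ there is a function $f_j$ that is a polynomial of degree less than $r$ in each variable on every cube of $\mathcal D_j$, and satisfies
$$\|f-f_j\|_p\le C(d,r,p)\,w_{r,p}(f,2^{-j}).$$

**Multiplication** (Yarotsky, 2017, Proposition 3; see also Schmidt-Hieber, 2020). For $0<\epsilon<1/2$, some ReLU network approximates $(u,w)\mapsto uw$ within $\epsilon$ on $[-1,1]^2$. Its depth and number of nonzero parameters are $O(\log(1/\epsilon))$, and its parameters are $O(1)$.

**Time reversal** (Haussmann and Pardoux, 1986). For compactly supported $p_0$, the process $(X_{\overline T-\tau})_{0\le\tau\le\overline T-\underline T}$ solves (2), with $\nabla\log p_t$ in place of $\hat\phi(\cdot,t)$ and with initial law $p_{\overline T}$.

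**Girsanov's formula** (Karatzas and Shreve, 1991, Section 3.5). On a compact time interval, let $\beta$ be continuous and positive. Let $b$ and $b'$ be continuous drifts that are uniformly Lipschitz in space. Let $P$ be the path law of $dY=b(Y,\tau)\,d\tau+\sqrt{2\beta_\tau}\,dB_\tau$, and let $P'$ be the corresponding law for $b'$, started from the same point. Then
$$\mathrm{KL}(P\|P')=\mathbb E_P\int\frac{\|(b-b')(Y_\tau,\tau)\|^2}{4\beta_\tau}\,d\tau .$$

### D.2 Construction of the elementary networks

This subsection uses standard constructions; compare Yarotsky (2017) and Opschoor et al. (2022). Cheap functions were defined in Appendix A.2.

The identity $u=u_+-(-u)_+$ carries a number through a layer with $O(1)$ parameters. Networks can therefore be padded, composed and placed in parallel, with sizes adding up to a constant factor plus the cost of padding. Maxima, minima and clipping are represented exactly.

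**Lemma D.1.**

*(a) The sum, product, maximum and minimum of two cheap functions are cheap. If $g$ is cheap and takes values in a closed interval on which $f$ is cheap and $n^{O(1)}$-Lipschitz, then $f\circ g$ is cheap.*

*(b) Let an interval be divided into $O(\log n)$ consecutive pieces $[c-\rho,c+\rho]$ with $|c|,\rho,\rho^{-1}\le n^{O(1)}$. Suppose that, on each piece, $f$ extends holomorphically to the disc $|z-c|<2\rho$ and is bounded there by $M=n^{O(1)}$. Then $f$ is cheap and $n^{O(1)}$-Lipschitz on the interval.*

*Proof.* (a) For products, rescale the multiplication network. For compositions, clip the approximation of $g$ to the interval before applying the network for $f$. Each operation magnifies errors by at most $n^{O(1)}$, which is absorbed by increasing $A$.

(b) Cauchy's estimates give the Lipschitz bound. On one piece, they also give
$$f(c+2\rho w)=\sum_{j\ge0}a_jw^j,\qquad|a_j|\le M,\quad|w|\le\tfrac12 .$$
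Truncation at degree $k$ costs at most $M2^{-k}$, so $k=O(\log n)$ suffices.

Evaluate the truncated series by Horner's rule, whose intermediate values are bounded by $2M$. If each multiplication has error at most $\epsilon$, the total error is at most $2\epsilon$, because $|w|\le1/2$. With $\epsilon=n^{-O(1)}$, this uses depth and size $O(\log^2n)$.

Let $u_0<u_1<\cdots$ be the endpoints of the pieces. Combine the $O(\log n)$ networks in parallel through the identity
$$f(u)=f(u_0)+\sum_{j\ge1}\big[f\big(\min\{u_j,\max\{u,u_{j-1}\}\}\big)-f(u_{j-1})\big].\qquad∎$$

Part (b) applies to the following functions, for any fixed $C$.

- The exponential on $[-C\log n,C\log n]$, using pieces of length about $1$.
- Any fixed power $u^\alpha$ on $[n^{-C},n^C]$, covered by pieces $[u,2u]$.
- The function $t\mapsto\int_0^t\beta$ on $[0,\overline T]$, using pieces of length about $1$. By Assumption 2.2, the Taylor series of $\beta$ at $c$ represents $\beta$ and is bounded by $\overline\beta+e^{|z-c|}$.
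- The functions $\varphi$ and $G$ on $[-\log n,\log n]$, using pieces of length about $1$ and the bound $|\varphi(x+iy)|\le e^{y^2/2}$.

Clipping the argument of $\varphi$ or $G$ to $[-\log n,\log n]$ changes the value by at most $e^{-(\log n)^2/2}$. These two Lipschitz functions are thus cheap on all of $\mathbb R$.

Finally, $\int_0^t\beta=O(\log n)$ and $\sigma_t^2\ge n^{-O(1)}$ on $[\underline T,\overline T]$. Part (a) shows that $m_t^{\pm1}=e^{\mp\int_0^t\beta}$ and $\sigma_t^{\pm1}=(1-m_t^2)^{\pm1/2}$ are cheap there, as required in Appendix A.2.
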